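# Common trends and the multivariate Hodrick-Prescott filter: how many rounds of univariate estimation are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The META method of Poloni and Sbrana estimates the multivariate Hodrick-Prescott filter from one parallel round of univariate likelihood fits. We ask how accurate the extracted trends are when the series may be cointegrated, and how much further rounds can help. We assume Gaussian noises, bounded covariances, a well-conditioned irregular component and a fixed number $d\ge2$ of series of length $N$. The loss is the mean squared distance from the trend extracted with the true parameters.

We first show that, with one generic cointegrating relation, the smallest shift that makes the META estimate positive semidefinite gives a loss of order at least $N^2$, with asymptotic probability at least $1/2$. We then consider procedures that see the data only through $k$ rounds of polylogarithmically many fits, and that must work with every optimizer of a given tolerance, which may be any negative power of $N$. For fixed $k$, their minimax loss in probability is $N^{-1+\gamma}$ up to logarithmic factors, where
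$$\gamma=(7/8)^{\min(k,\,d-1)}\,(3/4)^{\max(k-d+1,\,0)}.$$
For these procedures, $(1+o(1))\log\log N/\log(4/3)$ rounds are necessary and sufficient to reach $N^{-1}$ up to logarithmic factors.

## 1 Introduction

Common trends are one of the main reasons for filtering economic series jointly (see Stock & Watson (1988)). In the smooth-trend model behind the Hodrick-Prescott filter, they correspond to a singular covariance matrix of the trend shocks. McElroy & Trimbur (2015) give the optimal filter for this case when the parameters are known.

To estimate the parameters, Poloni & Sbrana (2014, 2015) propose Moment Estimation Through Aggregation (META). It fits a univariate model to each series and to each sum of two series, and all these fits can run in parallel. They prove consistency and asymptotic normality for invertible models, which excludes common trends. They also note that the estimate may be indefinite near cointegration. This happens in their application, where they repair it by adding a multiple of the identity.

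We study what these estimation errors do to the extracted trend in the Gaussian model. Proposition 2 shows that under cointegration a $\sqrt N$-consistent estimate can give a divergent trend error. A natural remedy is to run META again, on aggregates chosen from the first results. Our main result, Theorem 1, gives the minimax exponent after $k$ such rounds, among procedures that use only the fitted values. The lower bound requires the procedure to cope with a positive optimization tolerance, but this tolerance enters only through its logarithm. Theorem 2 gives the corresponding result for cointegrating vectors.

Repeating univariate analyses in an updated basis goes back to Thompson & Hill (1990) in animal breeding. Our algorithm is a form of the recursive preconditioning of Kamath et al. (2019). Doubly logarithmic numbers of rounds are known from batched bandits (Perchet et al. (2016)), and nested priors are used for batched lower bounds by Duchi et al. (2018). Closest in spirit is Chen et al. (2026), on rounds of adaptivity in the tomography of ill-conditioned Gaussian states. In those problems every query brings fresh randomness. Here all fits reuse one sample and may be computed to very many digits, so the lower bound needs a different argument. We are not aware of earlier rates for META under cointegration.

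## 2 Theoretical results

We observe $y_1,\dots,y_N\in\mathbb R^d$, with $d\ge2$, from
$$y_t=\mu_t+\epsilon_t,\qquad \mu_{t+2}-2\mu_{t+1}+\mu_t=\xi_t,$$
where $\epsilon_t\sim N(0,\Sigma_\epsilon)$ and $\xi_t\sim N(0,\Sigma_\xi)$ are all independent. Fix $K\ge2$, and let $\mathcal P$ be the class of models with
$$K^{-1}I\le\Sigma_\epsilon\le KI,\qquad 0\le\Sigma_\xi\le KI.$$
Matrix inequalities refer to the semidefinite order, and $X+v$ means $X+vI$. Positive constants $c,C$ depend only on $d$ and $K$, and $N$ is taken larger than such a constant. We put $n=N-2$ and $L=\log N$.

Let $D$ be the $n\times N$ second-difference matrix. Let $\lambda_1\le\dots\le\lambda_n\le16$ be the nonzero eigenvalues of $D'D$, with orthonormal eigenvectors $\psi_j$. We rescale by setting
$$\kappa_j=N^4\lambda_j,\qquad X=N^4\Sigma_\xi .$$
We have $DD'=T^2+e_1e_1'+e_ne_n'$ with $T=\operatorname{tridiag}(-1,2,-1)$, and $T^2$ has eigenvalues $16\sin^4(\pi j/(2n+2))$. The rank-two term does not decrease any eigenvalue, and it changes the counting function by at most $2$. Hence
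$$cj^4\le\kappa_j\le Cj^4,\qquad \#\{j:\kappa_j\in\mathcal I\}\ge c|\mathcal I|v^{-3/4}-C \tag{1}$$
for every interval $\mathcal I\subset[0,v]$ with $v\le N^4$.

Put $Y_j=\sum_t(\psi_j)_ty_t$ and $z_j=\sqrt{\kappa_j}\,Y_j$. The vectors $D\psi_j/\sqrt{\lambda_j}$ are orthonormal, so the $z_j$ are independent, with
$$z_j=F_j^{1/2}\zeta_j,\qquad F_j=X+\kappa_j\Sigma_\epsilon,\qquad \zeta_j\sim N(0,I).$$

The filter with signal-noise matrix $S=\Sigma_\xi\Sigma_\epsilon^{-1}$ keeps the least-squares line and multiplies $Y_j$ by
$$G_j=S(S+\lambda_j)^{-1}=XF_j^{-1}.$$
This is the filter of Poloni & Sbrana (2015), who diagonalize $S$ and filter each component. An estimate $\hat S$ may be any real matrix without negative real eigenvalues, and it defines $\hat G_j$ in the same way. Writing $\hat\mu_t(\cdot)$ for the extracted trend, the loss is
$$R=\frac1N\sum_{t=1}^N|\hat\mu_t(\hat S)-\hat\mu_t(S)|^2=\frac1N\sum_{j=1}^n|(\hat G_j-G_j)Y_j|^2 .$$

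### 2.1 The univariate case

For a unit vector $w$, the aggregate $w'y_t$ has parameters $a_w=w'\Sigma_\epsilon w$ and $b_w=w'Xw$. Up to a constant, the exact log-likelihood of its second differences is
$$\ell_w(a,b)=-\frac12\sum_{j=1}^n\left(\log(a\kappa_j+b)+\frac{(w'z_j)^2}{a\kappa_j+b}\right),\qquad a,b\ge0,\quad a+b>0.$$
A *fit of tolerance $\eta$* is a pair with $\ell_w(a,b)\ge\sup\ell_w-\eta$. The next result is uniform in $w$, so it also covers aggregates chosen from the data.

**Proposition 1.** *For each model in $\mathcal P$ there is an event $\mathcal E$, of probability at least $1-C/N$, on which $\max_j|\zeta_j|^2\le CL$ and, for every unit $w$, every fit of tolerance $1$ satisfies*
$$|a-a_w|\le C\sqrt{L/N},\qquad |b-b_w|\le C\sqrt L\,(b_w+L^4)^{7/8},\qquad c\le\frac{b+L^4}{b_w+L^4}\le C. \tag{2}$$

*Proof.* By Gaussian tail bounds and Chebyshev's inequality, we may assume that $\max_j|\zeta_j|^2\le CL$ and $\sum_{j>n/2}z_jz_j'\ge I$. Then $-2\ell_w(a_w,b_w)\le CNL$, whereas
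$$-2\ell_w(a,b)\ge n\log(c(a+b))+\frac{1}{CN^4(a+b)}.$$
Thus every fit lies in the region $N^{-C}\le a+b\le N^C$.

We now use the usual Hellinger argument (cf. Wong & Shen (1995)). Put $f_j=a_w\kappa_j+b_w$ and $\varphi_j=a\kappa_j+b$. For fixed $(w,a,b)$,
$$\mathbb E\,e^{(\ell_w(a,b)-\ell_w(a_w,b_w))/2}=e^{-\mathcal H},\qquad \mathcal H=\frac12\sum_j\log\frac{f_j+\varphi_j}{2\sqrt{f_j\varphi_j}} .$$
On the region above, both the log-likelihood ratio and $\mathcal H$ are $N^C$-Lipschitz in $(w,a,b)$. Apply Markov's inequality on a net of polynomial size. With probability $1-C/N$, it gives $\ell_w(a,b)-\ell_w(a_w,b_w)\le-2\mathcal H+CL$ throughout the region. Every fit therefore satisfies
$$\sum_j\min\{1,(\varphi_j/f_j-1)^2\}\le C\mathcal H\le CL.$$

By (1), there is a constant $\theta\in(0,1/4)$ such that $\kappa_i\le\kappa_j/2$ whenever $i\le\theta J$ and $j\ge J/2$. Let $C_0L\le J\le n$, with $C_0$ large. Each of the ranges $[1,\theta J]$ and $[J/2,J]$ contains an index $j$ with $|\varphi_j-f_j|\le C\sqrt{L/J}\,(J^4+b_w)$. Since $\varphi_j-f_j$ is affine in $\kappa_j$, these two indices give
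$$J^4|a-a_w|+|b-b_w|\le C\sqrt{L/J}\,(J^4+b_w).$$
The choices $J=n$ and $J=\min(n,\lceil b_w^{1/4}+C_0L\rceil)$ prove the first two bounds. The second bound implies the third, on considering separately whether or not $b_w$ exceeds a large multiple of $L^4$. ∎

### 2.2 The multivariate case

The matrix $\hat S$ depends on the data that it filters, so we need a lower bound on the loss that holds for all $\hat S$ at once.

**Lemma 1.** *Let $\Sigma_\epsilon=I$, let $\beta$ be a unit eigenvector of $\Sigma_\xi$, and let $J\le n$. With probability at least $1-Ce^{-cJ}$, the following holds for every $\hat S$. If $|\beta'(\hat G_j-G_j)\beta|\ge1/4$ for at least half of the indices $j\le J$, then $R\ge cJ/N$.*

*Proof.* Complete $\beta$ to an orthonormal eigenbasis. In this basis, the coordinates of the $Y_j$ are independent centred normals with variances at least $1$.

The entries of the row $\beta'(\hat G_j-G_j)$ are rational functions of $\lambda_j$ of degree at most $2d$. Hence $\{1,\dots,J\}$ splits into at most $C$ intervals such that, on each of them, every entry keeps its sign and the assumed inequality holds either always or never. It holds on some interval of length at least $J/(2C)$.

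Fix an interval of such length and a sign pattern. For each $j$, independently and with probability at least $c$, the vector $Y_j$ has this pattern and $|\beta'Y_j|\ge1$. By Hoeffding's inequality and a union bound over at most $2^dJ^2$ choices, with the stated probability there are $cJ$ such indices for every choice. For the interval found above and the sign pattern of the row, each of these indices gives $|\beta'(\hat G_j-G_j)Y_j|\ge1/4$. ∎

META fits the aggregates in $\mathcal W=\{e_i\}\cup\{e_i+e_j:i<j\}$. It returns the symmetric matrices $\tilde\Sigma_\epsilon,\tilde\Sigma_\xi$ whose quadratic forms take the fitted values on $\mathcal W$. Given a floor $\delta_N$, the repaired estimate is
$$\hat S=(\tilde\Sigma_\xi+\alpha I)\tilde\Sigma_\epsilon^{-1},$$
where $\alpha\ge0$ is the least number for which all eigenvalues of $\hat S$ are at least $\delta_N$. Poloni & Sbrana (2015) use $\delta_N=1/14400$.

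**Proposition 2.** *Fix a model in $\mathcal P$ in which $\Sigma_\xi$ has rank $d-1$, and suppose that its unit null vector $\beta$ is not parallel to any $w\in\mathcal W$. Let the fits be exact, let $\delta_N\in[0,1]$ be deterministic, and let $c_N\to0$.*

1. *The probability that $\tilde\Sigma_\xi$ has a negative eigenvalue tends to $1/2$.*
2. *If $\delta_N=0$, then $\liminf\mathbb P(R\ge c_NN^2)\ge1/2$.*
3. *For every choice of floors, $\liminf\mathbb P\big(R\ge c_N\max(\delta_N^{1/4},N^{-1/8})\big)\ge1/2$.*

*Proof.* For $w\in\mathcal W$, the variables $N^{-2}w'z_j$ have variances bounded away from $0$ and $\infty$, and the fit is consistent by Proposition 1. Put $E=\tilde\Sigma_\xi-\Sigma_\xi$. A Taylor expansion of the score gives
$$\sqrt N\,w'Ew=N^{-1/2}\sum_jh_w(\lambda_j)\,N^{-4}w'(z_jz_j'-F_j)w+o_p(1), \tag{3}$$
where $h_w$ is a nonzero rational function, bounded on $[0,16]$.

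The $\lambda_j$ have a limiting distribution with support $[0,16]$, so Lindeberg's theorem gives a joint normal limit. A combination of the sums (3) with coefficients $c_w$ has zero limiting variance only if $\sum_wc_wh_w(\lambda)ww'\equiv0$. The matrices $ww'$ are linearly independent, so this forces all $c_w=0$. Thus $\sqrt NE$ converges in law to a centred Gaussian matrix $E_\infty$, nondegenerate on the symmetric matrices.

The smallest eigenvalue of $\tilde\Sigma_\xi$ and its unit eigenvector are
$$\beta'E\beta+O_p(N^{-1})\qquad\text{and}\qquad\tilde\beta=\beta-\Sigma_\xi^+E\beta+O_p(N^{-1}),$$
where $\Sigma_\xi^+$ is the pseudoinverse. This proves the first claim.

If that eigenvalue is negative and $\delta_N=0$, then $\tilde\beta'\hat S=0$. Since also $\beta'G_1=0$, we obtain $NR\ge|(\tilde\beta-\beta)'G_1Y_1|^2$. The covariance of $\sqrt{\lambda_1}G_1Y_1$ is $\Sigma_\xi(\Sigma_\xi+\lambda_1\Sigma_\epsilon)^{-1}\Sigma_\xi$, which tends to $\Sigma_\xi$. The term $j=1$ is negligible in (3). Therefore
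$$\sqrt{N\lambda_1}\,(\tilde\beta-\beta)'G_1Y_1\ \Rightarrow\ -\beta'E_\infty\Sigma_\xi^+g,$$
with $g\sim N(0,\Sigma_\xi)$ independent of $E_\infty$. The limit is almost surely nonzero, and $\lambda_1\le CN^{-4}$. This proves the second claim.

For the third, we may assume $1/L\le c_N\le1$. With probability at least $1/2-o(1)$, all eigenvalues of $\hat S$ are at least $t_N=c_N\max(\delta_N,N^{-1/2})$. After estimation, change coordinates so that $\Sigma_\epsilon=I$. This changes $R$ by a bounded factor, and we again write $\beta$ for the unit null vector. For $\lambda_j\le t_N$, the matrix $\tilde\Sigma_\epsilon^{-1/2}\hat G_j\tilde\Sigma_\epsilon^{1/2}$ is symmetric with spectrum in $[1/2,1]$. Hence $\beta'\hat G_j\beta\ge1/2-o_p(1)$ uniformly in these $j$, while $\beta'G_j=0$. There are at least $cNt_N^{1/4}$ such indices, so Lemma 1 gives $R\ge ct_N^{1/4}$. ∎

The divergence has a simple cause. A zero ratio forces a straight line through the estimated cointegrating combination. That combination still contains a fraction $N^{-1/2}$ of a trend of size $N^{3/2}$.

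## 3 Moment estimation through aggregation in several rounds

An *optimizer of tolerance $\eta$* is a rule, possibly randomized, that maps a scalar series to a fit of tolerance $\eta$. A *$k$-round procedure* submits a batch of unit vectors $w$ in each round and receives a fit $(\hat a_w,\hat b_w)$ for each. Its batches and its output are measurable, possibly randomized, functions of the answers already received. It has no other access to the data. META is a one-round procedure.

For positive definite $H$, let $\mathcal W(H)$ consist of the vectors $H^{-1/2}w$, $w\in\mathcal W$, scaled to unit length. Write $Z^{[r]}$ for the matrix obtained from $Z\ge0$ by setting all but its $r$ largest eigenvalues to zero. Put
$$\gamma=(7/8)^{\min(k,d-1)}(3/4)^{\max(k-d+1,0)},\qquad\Lambda=(24L^2)^8,\qquad\tau=\Lambda N^{4\gamma}.$$
Our procedure is the following.

1. In the first round, fit $\mathcal W(I)$ and form $\hat\Sigma_\epsilon$ as in META.
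2. After each round, choose any $Z\ge0$ such that, for all fits obtained so far,
$$|w'Zw-\hat b_w|\le L(\hat b_w+L^4)^{7/8}. \tag{4}$$
This is a semidefinite feasibility problem.
3. In the next round, fit $\mathcal W(Z^{[r]}+v)$ for $r=0,\dots,d$ and all powers of two $v\in[1,N^5]$.
4. After round $k$, return $\hat S=N^{-4}(Z+\tau)\hat\Sigma_\epsilon^{-1}$.

If (4) is infeasible or $\hat\Sigma_\epsilon$ is not positive definite, return $\hat S=I$. Each round uses at most $C\log N$ fits.

### 3.1 Trend extraction

**Theorem 1.** *There are $C$ and $N_0$, depending only on $d$ and $K$, such that the following holds for all $N\ge N_0$ and $k\ge1$.*

*(a) For every optimizer of tolerance $1$ and every model in $\mathcal P$, the procedure above satisfies*
$$R\le CN^{-1+\gamma}\log^6N$$
*with probability at least $1-C/N$.*

*(b) For every $\eta\in(0,1]$ there is an optimizer of tolerance $\eta$ with the following property. Let $m\ge k$ and $Q=m+\log(N/\eta)$, and suppose that $N^\gamma\ge Q^{500}$. Then every $k$-round procedure with at most $m$ fits satisfies*
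$$\mathbb P\big(R\ge N^{-1+\gamma}Q^{-500}\big)\ge1/3$$
*for some model in $\mathcal P$ with $\Sigma_\epsilon=I$.*

The proof is in Section 5. When $m$ and $\log(1/\eta)$ are bounded by powers of $\log N$, the two bounds agree up to logarithmic factors. One round gives $N^{-1/8}$. Two rounds give $N^{-11/32}$ if $d=2$, and $N^{-15/64}$ if $d\ge3$.

The number of rounds needed to reach $N^{-1}$ follows at once. With $k=\log\log N/\log(4/3)+O(1)$ we can make $\gamma\le1/L$, and (a) gives $R\le CN^{-1}\log^6N$. If instead $k\le(1-s)\log\log N/\log(4/3)$ for a fixed $s>0$, then $N^\gamma\ge\exp(L^s)$. This exceeds every power of $\log N$, so (b) applies.

The two factors in $\gamma$ can be read from (2). Aggregates with $b_w$ of size $u$ determine $X$ on their span up to about $u^{7/8}$. Across a gap in the spectrum of $X$, the error in the small eigenspace enters quadratically, and one reaches $(u^{7/8})^2/u=u^{3/4}$. Each of the $d-1$ lower eigenvalues can prevent this faster step once.

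### 3.2 Cointegrating vectors

For $1\le r\le d-1$, let $\mathcal P_r\subset\mathcal P$ contain the models in which $\Sigma_\xi$ has rank $r$ and its nonzero eigenvalues are at least $1/K$.

**Theorem 2.** *Let $N\ge N_0$, $k\ge1$ and $\gamma_0=(3/4)^k$.*

*(a) Let $\hat\beta$ be a unit eigenvector for the smallest eigenvalue of the final $Z$. For every optimizer of tolerance $1$ and every model in $\mathcal P_r$, with probability at least $1-C/N$,*
$$\operatorname{dist}(\hat\beta,\ker\Sigma_\xi)\le CN^{-2+2\gamma_0}\log^8N.$$

*(b) Take the optimizer, $m$ and $Q$ as in Theorem 1(b), and suppose that $N^{\gamma_0}\ge Q^{500}$. For every $k$-round procedure with at most $m$ fits that returns a unit vector $\hat\beta$, some model in $\mathcal P_r$ gives*
$$\mathbb P\big(\operatorname{dist}(\hat\beta,\ker\Sigma_\xi)\ge N^{-2+2\gamma_0}Q^{-1000}\big)\ge1/3.$$

The successive rates are $N^{-1/2},N^{-7/8},N^{-37/32},\dots$. They approach the rate $N^{-2}$ familiar from cointegrating regressions on twice-integrated series (Stock & Watson (1993)).

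## 4 Conclusions

Under cointegration, consistency of the META parameters does not ensure accurate trends. If the aggregates must be learned from the fits themselves, Theorem 1 gives the exact exponent for each number of rounds, and no fixed number of rounds reaches $N^{-1}$. This obstacle comes from using the fitted values alone. The remark in Section 5.1 shows that one round reaches $N^{-1}$, up to logarithmic factors, if the aggregates are chosen from cross-products over frequency bands.

Our results assume Gaussian noises and fixed $d$. The lower bounds concern procedures that must work with every optimizer of a positive tolerance, and they do not cover exact real-valued maximizers. The logarithmic factors are crude, so the theorems identify exponents and do not give useful numerical bounds at usual sample sizes.

## 5 Proof of Theorems 1 and 2

### 5.1 The upper bounds

We work on $\mathcal E$. By (2), the matrix $X$ satisfies (4), and $\|\hat\Sigma_\epsilon-\Sigma_\epsilon\|\le C\sqrt{L/N}$. Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $X$, and put $x_{d+1}=0$. We say that $Z$ has *resolution $u$* if, for all $v\ge u$,
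$$\pm(Z-X)\le L^2v^{-1/8}(X+v). \tag{5}$$

**Lemma 2.** *Let $v\ge L^4$, and suppose that $\mathcal W(H)$ has been fitted for some $H$ with $cH\le X+v\le CH$. Then every solution $Z$ of (4) satisfies (5) at this $v$.*

*Proof.* For each fitted unit vector, (2) and (4) give
$$|w'(Z-X)w|\le CL(b_w+v)^{7/8}\le CLv^{-1/8}\,w'(X+v)w.$$
The outer inequality is homogeneous in $w$. So the quadratic form of $H^{-1/2}(Z-X)H^{-1/2}$ is bounded by $CLv^{-1/8}$ on $\mathcal W$. By polarization, the same holds for its entries and its norm. The claim follows because $CL\le L^2$. ∎

In particular, $H=vI$ shows that the first round gives (5) for all $v\ge\max(x_1,L^4)$.

**Lemma 3.** *Let $Z\ge0$ satisfy $\pm(Z-X)\le\rho(X+u)$, where $u>0$ and $0<\rho\le1/24$. Put $r=\#\{i:x_i\ge u\}$ and $x_*=x_{r+1}$.*

1. *If $v\ge4\rho u$, then $\frac34(X+v)\le Z+v\le\frac54(X+v)$.*
2. *If $\max(x_*,48\rho^2u)\le v\le4\rho u$, then $\frac17(X+v)\le Z^{[r]}+v\le9(X+v)$. Moreover, $w'Xw\le3v$ for every unit $w$ in the span of the last $d-r$ eigenvectors of $Z$.*

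*Proof.* The first claim follows from $\rho(X+u)\le(X+v)/4$.

For the second, write $Z=\operatorname{diag}(Z_{11},Z_{22})$ in its eigenbasis, with the $r$ largest eigenvalues in the first block. Either block may be empty. Weyl's monotonicity theorem gives $Z_{11}\ge u/2$ and $Z_{22}\le(1+\rho)x_*+\rho u\le u/4$. The hypothesis also implies $\pm(Z-X)\le2\rho(Z+u)$. Hence
$$\tfrac34Z_{11}\le X_{11}\le\tfrac54Z_{11},\qquad\|Z_{11}^{-1/2}X_{12}\|\le6\rho\sqrt u,\qquad X_{21}X_{11}^{-1}X_{12}\le48\rho^2u.$$

Let $w=(w_1,w_2)$ lie in the span of the last $d-r$ eigenvectors of $X$. Then $u|w_1|^2/2\le w'Zw\le u|w|^2/4$, so $|w_1|\le|w_2|$. The map $w\mapsto w_2$ is thus injective on this span, and by dimension it is onto. For these vectors, $w'Xw\le2x_*|w_2|^2$. The Schur complement is obtained by minimizing over $w_1$, so $X_{22}-X_{21}X_{11}^{-1}X_{12}\le2x_*$. Therefore $X_{22}\le3v$.

Finally, since $X\ge0$,
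$$X\le2\operatorname{diag}(X_{11},X_{22}),\qquad\operatorname{diag}(X_{11},0)\le2X+2\operatorname{diag}(0,X_{22}).$$
These give the factors $7$ and $9$. ∎

*Proof of Theorem 1(a).* After the first round, $Z$ has resolution $\Lambda s_1$, where $s_1=\max(1,x_1/\Lambda)\le N^4$. Suppose that after round $i$ it has resolution $u=\Lambda s_i$, with $s_i\ge1$. Lemma 3 applies with $\rho=s_i^{-1/8}/24$, and
$$4\rho u\le\Lambda s_i^{7/8},\qquad48\rho^2u\le\Lambda s_i^{3/4}.$$
Define
$$s_{i+1}=\operatorname{median}\big(s_i^{3/4},\ x_*/\Lambda,\ s_i^{7/8}\big). \tag{6}$$
Every $v\ge\Lambda s_{i+1}$ falls under one of the two cases of Lemma 3. If $v\ge x_1$, the first round already covers it. Otherwise round $i+1$ contains a set $\mathcal W(H)$ with $H$ within a factor $18$ of $X+v$. By Lemma 2, the new $Z$ has resolution $\Lambda s_{i+1}$.

Call step (6) *slow* if $s_{i+1}>s_i^{3/4}$. In a slow step, $x_*$ is an eigenvalue in $[\Lambda s_{i+1},\Lambda s_i)$, so the number of eigenvalues strictly below the resolution decreases. If $s_1>1$, this number starts at no more than $d-1$. If $s_1=1$, all $s_i$ equal $1$.

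Now put $u=\Lambda s_k$ and $\rho=L^2u^{-1/8}$. There are two possibilities.

* No eigenvalue is below $u$. Then $\pm(Z-X)\le2\rho X$.
* At most $\min(k-1,d-2)$ steps were slow. Then $s_k^{7/8}\le N^{4\gamma}$, and so $4\rho u\le\tau$.

In both cases, $\hat X=Z+\tau$ satisfies $\hat X\ge\frac34(X+\tau)$ and, for every $v\ge\tau$,
$$\pm(\hat X-X)\le e(v)(X+v),\qquad e(v)=2\tau/v+2L^2v^{-1/8}. \tag{7}$$
For $v\ge u$, this follows from (5). For $v<u$, use $\rho\le L^2v^{-1/8}$ in the first case, and $X+u\le(u/v)(X+v)$ in the second.

Put $\hat F_j=\hat X+\kappa_j\hat\Sigma_\epsilon$, so that $\hat G_j=I-\kappa_j\hat\Sigma_\epsilon\hat F_j^{-1}$. Direct multiplication gives
$$(\hat G_j-G_j)Y_j=\sqrt{\kappa_j}\Big[\hat\Sigma_\epsilon\hat F_j^{-1}(\hat X-X)-\hat G_j(\hat\Sigma_\epsilon-\Sigma_\epsilon)\Big]F_j^{-1/2}\zeta_j .$$
With $H_j=X+\kappa_j+\tau$, we have $\hat F_j\ge cH_j$, $F_j\ge c\,\kappa_j(\kappa_j+\tau)^{-1}H_j$ and $\|\hat G_j\|\le C$. By (7),
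$$\|\hat F_j^{-1}(\hat X-X)F_j^{-1/2}\|\le C(\kappa_j+\tau)^{-1/2}\,e(\kappa_j+\tau)\Big(\frac{\kappa_j+\tau}{\kappa_j}\Big)^{1/2}.$$
Summing over $j$ and using (1),
$$NR\le CL\sum_j\Big(e(\kappa_j+\tau)^2+\frac LN\Big)\le CL(\tau^{1/4}+L^5)\le CL^6N^\gamma.\qquad∎$$

*Proof of Theorem 2(a).* For $v\ge N^4/K$ we have $vI\le X+v\le(1+K^2)vI$. We may therefore start from $\Lambda s_1=N^4/K$. Then $x_*=0$ at every step, so $s_k^{3/4}\le N^{4\gamma_0}$. Lemma 3 with $v=48\rho^2u$ gives $\hat\beta'X\hat\beta\le\Lambda N^{4\gamma_0}$. The left side is at least $K^{-1}N^4\operatorname{dist}(\hat\beta,\ker\Sigma_\xi)^2$. ∎

**Remark.** Suppose that cross-products of the data may also be used. For powers of two $J\in[L^2,n/2]$, put $H^{(J)}=J^{-1}\sum_{J<j\le2J}z_jz_j'$. Apply Bernstein's inequality after scaling by $(X+J^4)^{-1/2}$. With probability $1-C/N$, every $H^{(J)}$ is within a constant factor of $X+J^4$. By Lemma 2, a single round consisting of $\mathcal W(I)$ and all the sets $\mathcal W(H^{(J)})$ then gives resolution $\Lambda$. The last part of the proof of Theorem 1(a), with $\tau=\Lambda$, yields $R\le CN^{-1}\log^6N$.

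### 5.2 The lower bounds

From now on $\Sigma_\epsilon=I$, and $\mathrm{TV}$ denotes total variation distance. The idea is that a fit with large $b$ sees the lowest frequencies only through a few polynomial moments, in which higher frequencies mask them. We start with a smoothness estimate, proved by the integration by parts of Malliavin calculus.

**Lemma 4.** *Let $A_1,\dots,A_\nu$ be symmetric matrices, orthonormal in the Frobenius inner product, with $\|A_i\|\le\omega$. Let $\zeta$ be standard normal and $\Phi=(\zeta'A_i\zeta)_{i\le\nu}$. Then, for all $h\in\mathbb R^\nu$ and an absolute constant $C$,*
$$\mathrm{TV}(\Phi+h,\Phi)\le C(|h|+\nu^2\omega^2).$$

*Proof.* We may assume $\nu\omega\le1$. The Gram matrix $\Gamma_{il}=\zeta'A_iA_l\zeta$ satisfies
$$\mathbb E\Gamma=I,\qquad\mathbb E\|\Gamma-I\|_F^2\le2\nu^2\omega^2,\qquad\sum_{i,l}\mathbb E|\nabla\Gamma_{il}|^2\le4\nu^2\omega^2.$$
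Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-I\|_F^2$, equal to $1$ on $[0,1/8]$ and to $0$ beyond $1/4$. Then $\mathbb P(\chi\ne1)\le16\nu^2\omega^2$.

Put $q=\chi\Gamma^{-1}h$ and $V=\frac12\sum_iq_iA_i\zeta$, so that $V\cdot\nabla\Phi_l=\chi h_l$. As a function of $\Gamma$, the vector $q$ is bounded by $2|h|$ and is $C|h|$-Lipschitz in the Frobenius norm. Also, $\|\Gamma\|\le2$ on its support. Thus $\mathbb E|V|^2+\mathbb E\|\nabla V\|_F^2\le C|h|^2$.

We use the Gaussian divergence inequality $\mathbb E(\zeta\cdot V-\operatorname{div}V)^2\le\mathbb E|V|^2+\mathbb E\|\nabla V\|_F^2$ (Nualart (2006), Section 1.3). For smooth, compactly supported $f$ with values in $[0,1]$, it gives
$$\Big|\frac{d}{ds}\mathbb E[\chi f(\Phi+sh)]\Big|=\big|\mathbb E[f(\Phi+sh)(\zeta\cdot V-\operatorname{div}V)]\big|\le C|h|.$$
Integrate over $s\in[0,1]$ and add $\mathbb P(\chi\ne1)$. ∎

For an integer $p\ge L$, let $\mathcal T(v)$ be the statistic consisting of all $z_j$ with $\kappa_j>v$, together with the moments
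$$\sum_{\kappa_j\le v}\kappa_j^l\,z_jz_j',\qquad l=0,\dots,p.$$
If $v'\ge v$, then $\mathcal T(v')$ is a function of $\mathcal T(v)$.

**Lemma 5.** *Let $u\ge1$, $M\ge2$ and $v=Mu\le N^4$. Suppose that $X,\bar X\ge0$ satisfy*
$$\pm(\bar X-X)\le M^{-1}t^{-1/8}(X+t)\qquad\text{for all }t\ge u. \tag{8}$$
*Then the laws of $\mathcal T(v)$ under $X$ and $\bar X$ are within $Cp^4M^{-1/8}$ in total variation.*

*Proof.* We may assume $M\ge p^{32}$. By (8), the Kullback-Leibler divergence between the two laws of $(z_j)_{\kappa_j>u}$ is at most $CM^{-2}\sum_j\kappa_j^{-1/4}\le CLM^{-2}$. By Pinsker's inequality, at a cost of $C\sqrt L/M$ we may generate these vectors under $X$ in both models. It remains to show that the middle indices, $u<\kappa_j\le v$, mask the low ones, $\kappa_j\le u$.

Let $\pi$ be a polynomial of degree at most $p$ with symmetric matrix coefficients. Put
$$|\pi|=\max_{0\le t\le v}\|(X+v)^{1/2}\pi(t)(X+v)^{1/2}\|.$$
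Let $A_\pi$ be block diagonal, with blocks $F_j^{1/2}\pi(\kappa_j)F_j^{1/2}$ over the middle indices. Since $F_j\le X+v$ there, $\|A_\pi\|\le|\pi|$.

The Markov brothers' inequality states that $\max|P'|\le2p^2v^{-1}\max|P|$ on $[0,v]$, for scalar polynomials $P$ of degree at most $p$. Apply it to the quadratic form at a maximizing unit vector. The norm defining $|\pi|$ then stays at least $|\pi|/2$ on a subinterval of $[0,v]$ of length $v/(4p^2)$.

The upper half of this subinterval lies above $v/(8p^2)>u$. By (1), it contains at least $cv^{1/4}p^{-2}$ of the $\kappa_j$, and for these indices $F_j\ge(X+v)/(8p^2)$. Consequently
$$|\pi|\le\omega\|A_\pi\|_F,\qquad\omega=Cp^3v^{-1/8}.$$

Choose a basis $\pi_1,\dots,\pi_\nu$ of these polynomials for which the $A_{\pi_i}$ are orthonormal. Then $\nu\le Cp$ and $|\pi_i|\le\omega$. The moments in $\mathcal T(v)$ are linearly equivalent to the vector
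$$\Big(\sum_{\kappa_j\le v}z_j'\pi_i(\kappa_j)z_j\Big)_{i\le\nu}.$$
Write it as $\Phi+\Psi$ under $X$ and as $\Phi+\bar\Psi$ under $\bar X$. Here $\Phi$ is the middle sum, $\Psi$ and $\bar\Psi$ are the low sums, and we take all three independent.

There are at most $Cu^{1/4}$ low indices, and their covariances are at most $2(X+v)$ in both models. Each coordinate of $\Psi$ and $\bar\Psi$ therefore has standard deviation at most $Cu^{1/8}\omega\le Cp^3M^{-1/8}$. By (8) at $t=v$, the means of corresponding coordinates differ by at most $Cu^{1/4}\omega M^{-1}v^{-1/8}\le Cp^3/M$. Lemma 4, applied conditionally on $\Psi$ and $\bar\Psi$, bounds the remaining distance by
$$C\big(\mathbb E|\Psi-\bar\Psi|+\nu^2\omega^2\big)\le C\big(p^{7/2}M^{-1/8}+p^8M^{-1/4}\big)\le Cp^4M^{-1/8}.\qquad∎$$

*Proof of Theorems 1(b) and 2(b).* We treat the two statements together, writing $\gamma$ for $\gamma_0$ in the second. Put $M=Q^{48}$. Since $Q\ge L$, all the $o(1)$ terms below are uniform in $k$, $m$, $\eta$ and the procedure.

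**The optimizer.** Take a grid $\mathcal G$ of mesh $\eta N^{-C}$ in $[1/2,2]\times[0,N^5]$. At each call, draw independent variables $U(a,b)$, uniform on $[0,\eta/2]$, and maximize $\ell_w+U$ over $\mathcal G$. Return the result if it is a fit of tolerance $\eta$, and return any such fit otherwise.

On $\mathcal E$, the maximizer of $\ell_w$ lies in this rectangle, where $\ell_w$ has a Lipschitz constant polynomial in $N$. For $C$ large, some grid point is therefore within $\eta/2$ of the maximum. So on $\mathcal E$ the grid result is always returned.

Since $|\mathcal G|\le(N/\eta)^C$, we can choose an integer $p$ with $L\le p\le CQ$ and
$$8|\mathcal G|^2N^62^{-p}/\eta\le N^{-2}. \tag{9}$$

**The prior.** For Theorem 1, let $\theta_i=7/8$ if $i\le d-2$ or $i=k$, and let $\theta_i=3/4$ otherwise. For Theorem 2, let all $\theta_i=3/4$. In both cases $\prod_{i\le k}\theta_i=\gamma$. Define
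$$t_1=N^4/M,\qquad t_{i+1}=t_i^{\theta_i}/M^5,\qquad v_i=t_i/M.$$
By induction, $t_i\ge N^{4\theta_1\cdots\theta_{i-1}}M^{-40}\ge N^{4\gamma}M^{-40}\ge M$ for $i\le k+1$. In particular, $t_{i+1}\le t_i/M^5$.

Let $g_1,g_2,\dots$ be independent and uniform on the unit ball of $\mathbb R^d$, and put
$$B_i=B_0+\sum_{l\le i}\sqrt{t_l}\,g_le_{\iota(l)}',\qquad X_i=B_iB_i'.$$
The true parameter is $X=BB'$, with the following choices.

* For Theorem 1, take $B_0=0$ and $\iota(l)=\min(l,d-1)$. Let $\beta$ be a measurably chosen unit null vector of $X_k$, and let $\sigma\in\{0,1\}$ be an independent fair bit. Set $B=B_k+\sigma\sqrt{t_{k+1}}\,\beta e_d'$. Then $X=X_k+\sigma t_{k+1}\beta\beta'$.
* For Theorem 2, take $B_0=N^2\operatorname{diag}(I_r,0)$, $\iota(l)=1$ and $B=B_{k+1}$.

Since $\|B-B_0\|\le2N^2M^{-1/2}$, these models belong to $\mathcal P$ and $\mathcal P_r$ respectively.

Fix $1\le i\le k$, and put $E=B-B_i$ and $u=t_i/M^2$. Then $\|E\|\le2\sqrt{t_{i+1}}$, and $t_{i+1}\le M^{-3}t^{\theta_i}$ for $t\ge u$. We have
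$$X-X_i=EE'+B_iE'+EB_i',\qquad EE'\le4M^{-3}t^{-1/8}(X_i+t).$$
If $\theta_i=7/8$, the matrices $B_i$ and $E$ occupy different columns, so the cross terms vanish. If $\theta_i=3/4$, then
$$\pm(B_iE'+EB_i')\le2\sqrt{t_{i+1}/t}\,(X_i+t)\le2M^{-3/2}t^{-1/8}(X_i+t).$$
Thus (8) holds for the pair $X_i,X$. Lemma 5 gives, conditionally on all the prior variables,
$$\mathrm{TV}\big(\mathcal T(v_i)\text{ under }X,\ \mathcal T(v_i)\text{ under }X_i\big)\le CQ^{-2}. \tag{10}$$

**Aggregates with small $b_w$ cannot be found early.** For $i\le k$ we have $v_i\ge L^4$. By (2), there is a constant $C_1\ge2$ such that, on $\mathcal E$, the condition $b_w\ge C_1v_i$ forces every fit to have $b\ge4v_i$.

Let $1\le i\le k$, allowing also $i=k+1$ for Theorem 2. Suppose that at most $m$ unit vectors are computed from $\mathcal T(v_{i-1})$ and independent auxiliary randomness. For $i=1$, only the auxiliary randomness is used. We claim that
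$$\mathbb P\big(w'Xw<C_1v_i\text{ for one of these vectors}\big)\le CQ^{-2}. \tag{11}$$
By (10), at a cost of $CQ^{-2}$ we may generate $\mathcal T(v_{i-1})$ under $X_{i-1}$. Then $g_i$ is independent of the chosen vectors and the other $g_l$ jointly. Now $w'Xw\ge(w'Be_{\iota(i)})^2$, and $w'Be_{\iota(i)}$ equals $\sqrt{t_i}\,w'g_i$ plus a term not involving $g_i$. The density of $w'g_i$ is bounded by $C$. Each vector therefore contributes at most $C\sqrt{v_i/t_i}=CM^{-1/2}$, and a union bound proves (11).

**A surrogate run.** Run the procedure a second time, with the same data and the same auxiliary randomness, but answer round $i$ differently. Use only grid points with $b\ge4v_i$. In the terms $(w'z_j)^2/(a\kappa_j+b)$ with $\kappa_j\le v_i$, replace
$$\frac1{a\kappa_j+b}\qquad\text{by}\qquad\frac1b\sum_{l=0}^p\Big(-\frac{a\kappa_j}b\Big)^l.$$
Here $a\kappa_j/b\le1/2$, and $\sum_j|z_j|^2\le N^6$ on $\mathcal E$. So on $\mathcal E$ this changes $\ell_w$ by at most $N^62^{-p}$.

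By induction, the first $i$ surrogate rounds depend on the data only through $\mathcal T(v_i)$. Hence (11) applies to the vectors submitted in each surrogate round. Since $k\le Q$, with probability $1-o(1)$ every vector submitted in any round $i$ has $b_w\ge C_1v_i$.

The variables $U$ are fresh at each call. By (9), with probability at least $1-mN^{-2}$ no surrogate call has two values of $\ell_w+U$ within $2N^62^{-p}$ of each other.

On these two events and $\mathcal E$, the true grid maximizer has $b\ge4v_i$ and is also the surrogate maximizer. By induction on the rounds, the real and surrogate runs coincide with probability $1-o(1)$. The surrogate output depends on the data only through $\mathcal T(v_k)$.

**Conclusion for Theorem 2.** Apply (11), with $i=k+1$, to the surrogate output. With probability $1-o(1)$, the real output satisfies
$$2N^4\operatorname{dist}(\hat\beta,\ker\Sigma_\xi)^2\ge\hat\beta'X\hat\beta\ge2v_{k+1}\ge2N^{4\gamma}M^{-41}.$$
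Since $M^{41/2}\le Q^{1000}$, the claimed bound holds on average over the prior, and hence for some model.

**Conclusion for Theorem 1.** Let $J=\#\{j:\kappa_j\le t_{k+1}\}$. By (1), $J\ge cN^\gamma Q^{-480}\ge cQ^{20}$. Define $\hat\sigma=1$ if $\beta'\hat G_j\beta\ge1/4$ for at least half of the indices $j\le J$, and $\hat\sigma=0$ otherwise.

Use (10) with $i=k$ and the agreement of the two runs. They show that the joint law of $\sigma$ and $(g_1,\dots,g_k,\hat S)$ is within $o(1)$ of a law under which the two are independent. Therefore $\mathbb P(\hat\sigma\ne\sigma)\ge1/2-o(1)$.

For $j\le J$, the number $\beta'G_j\beta$ is $0$ if $\sigma=0$, and at least $1/2$ if $\sigma=1$. So $\hat\sigma\ne\sigma$ implies the hypothesis of Lemma 1. Applying that lemma conditionally on the prior variables, we obtain
$$R\ge cJ/N\ge N^{-1+\gamma}Q^{-500}$$
with probability at least $1/2-o(1)$ on average over the prior. Some model in $\mathcal P$ therefore gives probability at least $1/3$. ∎
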